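# Rivalry between crossed partitions in random modular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the mean-field theory of random modular networks to partitions that cross, as location and cell type do, instead of forming a hierarchy. We prove that the order parameters have a single attractor for all couplings if and only if the partitions are nested. Among $K$ mutually crossing partitions only one can stay coherent, and at equal couplings the initial state decides which, giving $K$ coexisting chaotic phases. A new partition can join a hierarchy continuously precisely when it crosses an even number of chaotic levels. Using this sign rule, we construct networks whose order parameters oscillate forever or are themselves chaotic.

---

*Introduction.—*Large random networks can be unpredictable in detail and simple in aggregate. Their units fluctuate chaotically, while a few variances settle to values fixed by the couplings [1,2]. Kuśmierz *et al.* [3] developed this description for modular networks. Each level of a hierarchy of modules carries one variance and one Lyapunov exponent, and the levels compete for activity. As possible origins of modules, they name spatial location, cell type and functional ensembles. These classifications are not nested, since one cell type occurs in many places and one place holds many cell types. What happens when a network is modular in several incompatible ways? Is hierarchy a convenience of the theory, or does the simple aggregate behavior depend on it?

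Related work treats cell-type-specific variances [4], low-rank structure [5], coupled regions [6] and stored patterns with chaotic retrieval states [7]. The closest mechanism is that of Marschall, Clark and Litwin-Kumar [8], in which low-rank components designed for different tasks compete through a common gain. The closest geometry is the nonhierarchical random energy model of Bolthausen and Kistler [9], where disorder is attached to arbitrary subsets of coordinates. To our knowledge, the dynamics produced by crossed random modules has not been studied. Even for a hierarchy, Ref. [3] computes the couplings that produce given variances, but does not show that the variances converge or that their limit is unique.

We show that every hierarchy has a unique, globally attracting steady state, and that no other arrangement of partitions has this property for all couplings. Crossed partitions give a network a memory of its initial state. They can also make the variances chaotic, which adds a third form of chaos to the microscopic and macroscopic forms of Ref. [3]. All of this happens with independent zero-mean Gaussian couplings and without plasticity.

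*Model.—*A neuron is labeled by $d$ attributes, $\alpha=(\alpha_1,\dots,\alpha_d)$ with $1\le\alpha_a\le P_a$, so there are $N=\prod_aP_a$ neurons. A nonempty set $S$ of attributes defines a *partition* into $N_S=\prod_{a\in S}P_a$ populations, each consisting of the neurons with a given value of $\alpha_S=(\alpha_a)_{a\in S}$. If $T\subsetneq S$, then $T$ is *coarser* than $S$. If neither set contains the other, the partitions *cross*. A family $\mathcal F$ of partitions is *nested* if no two of its members cross.

Given $\mathcal F$ and couplings $\sigma_S>0$, let

$$
\boldsymbol x(t+1)=\phi(\boldsymbol J\boldsymbol x(t)),\qquad 
J_{\alpha\beta}=\sum_{S\in\mathcal F}\sigma_S\frac{N_S}{N}\,\Xi^S_{\alpha_S\beta_S}.\tag{1}
$$

The $\boldsymbol\Xi^S$ are independent, time-independent $N_S\times N_S$ matrices with i.i.d. centered Gaussian entries of variance $1/N_S$. As in the solvable case of Ref. [3], we take $\phi(x)=\operatorname{erf}(\sqrt\pi x/2)$. For nested $\mathcal F$, Eq. (1) is their multilevel model.

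Let $\boldsymbol m^S$ be the vector of population means for partition $S$. The order parameters are $q_S=|\boldsymbol m^S|^2/N_S$, and $S$ is *coherent* when $q_S>0$. We use initial states

$$
x_\alpha(0)=\phi\Big(\sum_{S\in\mathcal F}\sqrt{b_S}\,z^S_{\alpha_S}\Big),\tag{2}
$$

where $b_S>0$ and the $z$'s are i.i.d. standard Gaussians independent of $\boldsymbol J$.

*Mean-field analysis.—*Put $w_S=\sigma_S^2$, $\theta_S=\pi q_S/2$ and $s_S=\sin\theta_S$. As all $P_a\to\infty$, the order parameters at each fixed time converge in probability to the solution of

$$
s_S(t+1)=g(t)\sum_{T\subseteq S}w_T\theta_T(t),\qquad 
g(t)=\frac1{1+\sum_Tw_T\theta_T(t)}\tag{3}
$$

(see Appendix A for the proof). All sums run over members of $\mathcal F$. Each partition drives itself and those that refine it, and all partitions lower the common gain $g$. Our theorems concern Eq. (3). A trajectory is *positive* if all $q_S(0)>0$. After its first step, every positive trajectory is realized by some initial state (2).

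At a steady state, the linearization of (3) in the variables $s_S$ is

$$
(\boldsymbol Du)_S=\sum_{T\subseteq S}R_T^2u_T-s_S\sum_TR_T^2u_T,\qquad R_T^2=\frac{g\,w_T}{\cos\theta_T}.\tag{4}
$$

The state is *stable* if all eigenvalues of $\boldsymbol D$ lie inside the unit circle. In a hierarchy, $\ln R_S$ is the level-specific Lyapunov exponent of Ref. [3], and we likewise call $S$ *chaotic* when $R_S>1$. If $S$ is coherent and no coarser partition is, then

$$
g\,w_S=\frac{\sin\theta_S}{\theta_S},\qquad R_S^2=\frac{\tan\theta_S}{\theta_S}>1.\tag{5}
$$

A stable steady state thus describes chaotic activity with stationary variances.

*Nested partitions.—*We first show that a hierarchy always forgets its initial condition.

**Theorem 1.** *If $\mathcal F$ is nested, then for any couplings all positive trajectories converge to the same steady state. If every level is coherent in that state, it is stable.*

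The difficulty is that any number of levels can have $R_S>1$, while the only negative feedback in (4) has rank one. Nevertheless, the recursion contracts the total variation of changes in $\ln q$ along the hierarchy (Appendix B). In particular, the phase diagrams of Ref. [3] contain no hidden bistability or oscillation.

*Crossed partitions.—*Now let $\mathcal F$ consist of $K$ mutually crossing partitions, labeled $1,\dots,K$, and the partition into single neurons, labeled $0$. Let $g_*$ be the limiting gain of the network with level $0$ alone. The coherence threshold of Ref. [3] is then $\sigma_*=g_*^{-1/2}$.

**Theorem 2.** *Suppose $\sigma_1,\dots,\sigma_K>\sigma_*$. For each $k$ there is exactly one steady state $E_k$ in which $k$ is the only coherent partition among $1,\dots,K$. Moreover, with $l$ ranging over $\{1,\dots,K\}\setminus\{k\}$:*

*(a) Every other steady state has a real eigenvalue greater than 1.*

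*(b) $E_k$ is stable if and only if*

$$
\sigma_l^2<\sigma_k^2\,\frac{\theta_k}{\sin\theta_k}\quad\text{for all }l,\tag{6}
$$

*where $\theta_k$ is evaluated at $E_k$.*

*(c) If $\sigma_k\ge\sigma_l$ and $q_k(0)>q_l(0)$ for all $l$, a positive trajectory converges to $E_k$.*

The proof is in Appendix C. At equal couplings all $K$ states are stable, and part (c) determines their basins up to ties: the partition that starts most coherent wins. For example, take $\sigma_0\approx1.62$ and $\sigma_1=\dots=\sigma_K\approx2.67$. The total variance converges to $2/3$, that of the winner to $1/3$, and those of the losers to zero. The couplings treat all partitions alike, yet the activity is modular with respect to only one.

Since $1<\theta/\sin\theta<\pi/2$, Eq. (6) also describes hysteresis. An incumbent can resist a stronger rival, but never one whose coupling variance exceeds its own by a factor $\pi/2$. The incumbent's advantage and its chaos have the same origin in (5), namely that $\theta$ grows faster than $\sin\theta$.

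**Corollary.** *All positive trajectories have a common limit for every choice of couplings if and only if $\mathcal F$ is nested. If $\mathcal F$ contains $K$ mutually crossing partitions, an open set of couplings has at least $K$ stable steady states.*

*Parity rule.—*Exclusion is not the only outcome when a partition crosses several levels of a hierarchy. Consider levels $1,\dots,L$, ordered from coarse to fine and all coherent. Add a constant input $I$ that bypasses the first $k$ levels. That is, add $I$ to the denominator of $g$ and to the sums in (3) for the levels $j>k$. The steady gain responds as

$$
\frac{\partial\ln g}{\partial I}\Big|_{I=0}=-\frac g\Delta\prod_{j=1}^k(1-R_j^2),\qquad\Delta=\det(\boldsymbol1-\boldsymbol D)>0\tag{7}
$$

(see Appendix D for the derivation). Each bypassed chaotic level reverses the sign. Additional input variance can therefore *raise* the gain.

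**Theorem 3.** *Add to this hierarchy a partition $W$ that crosses levels $1,\dots,k$ and is coarser than the others. Suppose $R_j\ne1$ for $j\le k$. The original state loses stability at $\sigma_W^2=1/g$. Just above this threshold, there is a nearby stable steady state with $W$ coherent if and only if an even number of the crossed levels are chaotic.*

The case $k=0$ is the continuous onset of coherence found in Ref. [3]. A partition crossing one chaotic level raises the gain as it grows, so it cannot saturate at small amplitude. A partition crossing both levels of the multiscale phase of Ref. [3] limits its own growth, and all three are then chaotic together.

*Chaos of the order parameters.—*Equation (7) supplies feedback of either sign, which can be used to prescribe the dynamics of the variances. Let $p$ be a real monic polynomial of degree $n\geq1$ and let $\kappa$ be real. Write $G_0$ for the vector field of

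$$
p(d/dt)\,Y=\kappa+Y^2\tag{8}
$$

in the variables $\boldsymbol Y=(Y,\dot Y,\dots,Y^{(n-1)})$.

**Theorem 4.** *For every closed ball $\mathcal B\subset\mathbb R^n$ and every $\varepsilon>0$, there are a family $\mathcal F$ and couplings with the following property. Equation (3) has a locally invariant, attracting manifold of positive states, parametrized by $\mathcal B$, on which it reads*

$$
\boldsymbol Y\mapsto\boldsymbol Y+\tau G(\boldsymbol Y),\qquad0<\tau<\varepsilon,\quad\|G-G_0\|_{C^1(\mathcal B)}<\varepsilon.\tag{9}
$$

*Consequently:*

*(a) There are networks whose order parameters oscillate forever from an open set of initial values.*

*(b) There are networks for which (3) has a compact invariant set of positive topological entropy.*

The construction (Appendix E) has three tiers. One coarse partition drives many mutually crossing refinements, which act as slow filters. Some of them are coarser than a chaotic partition $V$ and the rest cross it, so they act on the gain with opposite signs. Parts (a) and (b) are proved in Appendix F.

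Embedding prescribed dynamics in a competitive system goes back to Smale [10]. Our use of invariant manifolds and pole placement follows the realization method of Poláčik [11], and Eq. (8) is the rescaled normal form of a nilpotent singularity [12].

*Conclusion.—*Nesting is exactly the condition under which the couplings of a random modular network always determine its long-time variances. With crossed partitions, the same weights support several chaotic phases, and the network retains the identity of the coherent partition. A transient bias could therefore select whether activity is organized by location or by cell type. More elaborate crossings make the variances oscillatory or chaotic.

These results take the large-network limit before the long-time limit, so they do not give lifetimes at finite size. Theorem 4 is an existence result that uses many partitions and small amplitudes. We have not shown that its chaotic set attracts an open set of initial values, or determined how few partitions suffice.

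## End matter

### Appendix A: Derivation of (3)

In this appendix, $\|\cdot\|$ is the root mean square of the entries of a vector, and $\epsilon=\sum_a1/P_a\to0$.

We have $\phi(x)=\mathbb E\operatorname{sgn}(x+\sqrt{2/\pi}\,z)$ for standard Gaussian $z$. The arcsine law for Gaussian signs therefore gives

$$
\mathbb E\,\phi(X)\phi(X')=\frac2\pi\arcsin\frac{C}{2/\pi+A}
$$

for centered Gaussians with variance $A$ and covariance $C$.

Let $\tilde{\boldsymbol x}$ have the form (2). Its entries are centered and bounded by 1, and groups of entries that share no attribute value are independent. It has two properties.

(i) Its order parameter $q_S$ is the average of $\tilde x_\alpha\tilde x_\beta$ over pairs with $\alpha_S=\beta_S$. All but a fraction $\epsilon$ of these pairs agree on no other attribute. Two independently chosen pairs share an attribute value with probability at most $4\epsilon$. By Chebyshev's inequality,

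$$
q_S\to\frac2\pi\arcsin\frac{\sum_{T\subseteq S}b_T}{2/\pi+\sum_Tb_T}\quad\text{in probability}.
$$

(ii) The covariance matrix of its population means $\tilde{\boldsymbol m}^S$ has absolute row sums at most $N_S\epsilon$. Hence $\mathbb E\|\Pi\tilde{\boldsymbol m}^S\|^2\le r\epsilon$ for any orthogonal projection $\Pi$ of rank $r$ that is independent of the $z$'s.

We now use Gaussian conditioning [13]. Let $\Pi_t^S$ project onto the span of $\boldsymbol m^S(0),\dots,\boldsymbol m^S(t-1)$. We prove by induction that $q_S(t)$ converges to the solution of (3) and that $\|\Pi^S_t\boldsymbol m^S(t)\|\to0$, both in probability. The case $t=0$ follows from (i).

Condition on $\boldsymbol x(0)$ and on all $\boldsymbol\Xi^S\boldsymbol m^S(t')$ with $t'<t$. These determine $\boldsymbol m^S(t)$ and $\Pi^S_{t+1}$. Conditionally,

$$
\boldsymbol\Xi^S(1-\Pi^S_t)\boldsymbol m^S(t)=\|(1-\Pi_t^S)\boldsymbol m^S(t)\|\,\boldsymbol z^S
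$$

with fresh independent standard Gaussian vectors $\boldsymbol z^S$. The remainder $\boldsymbol\Xi^S\Pi^S_t\boldsymbol m^S(t)$ tends to zero in norm, because the operator norm of $\boldsymbol\Xi^S$ is at most 3 with probability tending to one.

Since $(\boldsymbol{Jx})_\alpha=\sum_S\sigma_S(\boldsymbol\Xi^S\boldsymbol m^S)_{\alpha_S}$ and $\phi$ is Lipschitz, $\|\boldsymbol x(t+1)-\tilde{\boldsymbol x}\|\to0$. Here $\tilde{\boldsymbol x}$ has the form (2) with $b_S=w_S\lim q_S(t)$. Taking population means does not increase the norm, so (i) and (ii) complete the induction. ∎

### Appendix B: Proof of Theorem 1

Number the levels $1,\dots,L$ from coarse to fine. In the variables $y_j=\ln\theta_j$, Eq. (3) defines a smooth map $\Phi$ on $\mathbb R^L$. Use the norm

$$
\|\zeta\|=\sum_{k=1}^L|\zeta_k-\zeta_{k+1}|,\qquad\zeta_{L+1}=0.
$$

Let $\boldsymbol1_k$ be the indicator vector of $\{1,\dots,k\}$, so that $\zeta=\sum_k(\zeta_k-\zeta_{k+1})\boldsymbol1_k$.

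Write $s_j,\theta_j$ for the values *after* one step, which increase with $j$, and put $e_j=\tan\theta_j/\theta_j$. Differentiating (3) gives

$$
(\Phi'\boldsymbol1_k)_j=e_j\big[\min(1,s_k/s_j)-s_k\big]=
\begin{cases}e_j(1-s_k),&j\le k,\\[4pt] \dfrac{s_k\cos\theta_j}{\theta_j(1+\sin\theta_j)},&j\ge k.\end{cases}
$$

This sequence is positive, increases up to $j=k$ and decreases afterwards. Its norm is therefore $(2e_k-e_1)(1-s_k)$. Since $e_1\ge1$ and $2e_k-1\le2/\cos\theta_k-1\le1/\cos^2\theta_k$, the norm is at most $1/(1+s_k)$. Thus

$$
\|\Phi'\zeta\|\le\sum_k\frac{|\zeta_k-\zeta_{k+1}|}{1+s_k}.\tag{10}
$$

So $\Phi$ is nonexpansive, and on every bounded convex set its Lipschitz constant is less than 1. It has at most one fixed point, which is stable if it exists.

To allow for levels that die out, apply (10) to the increments $\zeta(t)=y(t+1)-y(t)$. They satisfy $\|\zeta(t)\|\le C:=\|\zeta(0)\|$. The image under $\Phi$ of the segment from $y(t)$ to $y(t+1)$ lies within distance $C$ of $y(t+1)$. On that image, $s_k\ge(2/\pi)e^{-C}\theta_k(t+1)$. Integrating (10) along the segment gives, for some $c>0$ and every $j$,

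$$
\|\zeta(t)\|-\|\zeta(t+1)\|\ge c\sum_k\theta_k(t+1)\,|\zeta_k(t)-\zeta_{k+1}(t)|\ge c\,\theta_j(t+1)\,|\zeta_j(t)|.
$$

The last step keeps only the terms $k\ge j$, for which $\theta_k\ge\theta_j$. The left side is summable in $t$, and

$$
|\theta_j(t+1)-\theta_j(t)|\le e^C\theta_j(t+1)|\zeta_j(t)|.
$$

Hence every positive trajectory converges, and its limit is a steady state.

Two positive trajectories stay a bounded distance apart in $y$, so their limits vanish on the same levels. On the remaining levels, both limits are positive fixed points of the same shorter hierarchy. They therefore coincide. ∎

### Appendix C: Proof of Theorem 2 and the Corollary

For $k\ge1$, the recursion is $s_k(t+1)=g(t)w_k\theta_k(t)$, and $s_0(t+1)=1-g(t)$.

*Existence and part (c).* Take $k=1$. Since $\theta/\sin\theta$ is increasing, induction shows that $\theta_l(t)<\theta_1(t)$ and

$$
\frac{\theta_l(t+1)}{\theta_1(t+1)}\le\frac{\theta_l(t)}{\theta_1(t)}\cdot\frac{\theta_l/\sin\theta_l}{\theta_1/\sin\theta_1}\bigg|_{t+1}\le\frac{\theta_l(t)}{\theta_1(t)}.\tag{11}
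$$

We claim that $\inf_t\theta_1(t)>0$. The update of $\theta_0$ is continuous and increasing in all variables. When the other partitions are absent, its iterates from $\pi/2$ converge to the state with gain $g_*$. Because $g_*w_1>1$, there are $t_0$ and $\epsilon>0$ such that $\theta_1\le\epsilon$ throughout $[t-t_0,t]$ implies $g(t)w_1>1$, and hence $\theta_1(t+1)>\theta_1(t)$. At every step, $\theta_1(t+1)\ge c\,\theta_1(t)$ for a constant $c\in(0,1]$. Therefore $\theta_1(t)\ge c^{t_0+1}\min(\epsilon,\theta_1(0))$, which proves the claim.

Applied with $K=1$, the claim and Theorem 1 give the existence and uniqueness of $E_1$. For general $K$, the claim keeps the middle factor in (11) bounded away from 1, so $\theta_l\to0$. The pair $(\ln\theta_1,\ln\theta_0)$ then stays in a bounded box and follows the two-level map $\Phi$ up to errors that tend to zero. By (10), it converges to the fixed point $E_1$.

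*Part (a).* With $Z=\sum_TR_T^2u_T$, Eq. (4) becomes

$$
(\boldsymbol Du)_k=R_k^2u_k-s_kZ\quad(k\ge1),\qquad(\boldsymbol Du)_0=gZ.
$$

If none of $1,\dots,K$ is coherent, then $g\in\{g_*,1\}$ and $R_1^2=gw_1>1$ is an eigenvalue.

Suppose instead that at least two are coherent. Each has $R_k>1$ by (5). If $R_k=R_l$ for two of them, the vector with $u_k=-u_l=1$ and all other entries zero has eigenvalue $R_k^2$. Otherwise, consider

$$
\chi(\Lambda)=1-\frac{gR_0^2}{\Lambda}+\sum_{k\ge1\text{ coherent}}\frac{R_k^2s_k}{\Lambda-R_k^2}.
$$

Every zero of $\chi$ is an eigenvalue, with eigenvector $u_0=g/\Lambda$, $u_k=-s_k/(\Lambda-R_k^2)$ for coherent $k$, and zeros elsewhere. Between two consecutive poles $R_k^2$, the function runs from $+\infty$ to $-\infty$. It thus has a zero greater than 1.

*Part (b).* At $E_k$ the matrix $\boldsymbol D$ is block triangular. The block of levels $k$ and $0$ is stable by Theorem 1. By (5), the remaining eigenvalues are $gw_l=(w_l/w_k)\sin\theta_k/\theta_k$. ∎

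*Corollary.* Theorem 1 covers nested families. Given $K\geq2$ mutually crossing members of $\mathcal F$, give them a common $w>1$ and temporarily set all other couplings to zero. Each of the $K$ partitions has a steady state in which it alone drives the network. The eigenvalues there are the stable single-level eigenvalue, $\sin\theta/\theta<1$ for its rivals, and $0$ for the uncoupled partitions.

These $K$ distinct stable fixed points persist under small changes of the couplings, including changes that make all couplings positive. Each attracts an open set of positive trajectories, and so has nonnegative coordinates. ∎

### Appendix D: Derivation of (7) and proof of Theorem 3

Set $s_0=0$, $s_{L+1}=1$, $R_{L+1}=0$ and $\Gamma_j=\prod_{i\le j}(1-R_i^2)$, with $\Gamma_0=1$. The steady state satisfies

$$
s_j-s_{j-1}=g\,(w_j\theta_j+I\delta_{j,k+1}),\qquad j=1,\dots,L+1,
$$

where $w_{L+1}\theta_{L+1}$ stands for the constant 1. By stability, it depends smoothly on $I$. Put $u_j=\partial s_j/\partial I$ and $\gamma=\partial\ln g/\partial I$ at $I=0$. Then $u_0=u_{L+1}=0$ and

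$$
(1-R_j^2)u_j-u_{j-1}=(s_j-s_{j-1})\gamma+g\,\delta_{j,k+1}.
$$

Multiplying by $\Gamma_{j-1}$ and summing makes the left side telescope to zero. Thus

$$
\gamma\Delta=-g\Gamma_k,\qquad\Delta:=\sum_{j=1}^{L+1}(s_j-s_{j-1})\Gamma_{j-1}.
$$

To identify $\Delta$, let $\boldsymbol B$ be the triangular part of (4), with $B_{ji}=R_i^2$ for $i\le j$. Assume first that no $R_j$ equals 1, and let $\tilde u=(\boldsymbol1-\boldsymbol B)^{-1}s$. The matrix determinant lemma gives

$$
\det(\boldsymbol1-\boldsymbol D)=\Gamma_L(1-s_L+\tilde u_L).
$$

The same telescoping gives $\Gamma_L\tilde u_L=\sum_{j\le L}(s_j-s_{j-1})\Gamma_{j-1}$. Hence $\Delta=\det(\boldsymbol1-\boldsymbol D)$. This is a polynomial identity, so it also holds when some $R_j=1$. The determinant is positive by Theorem 1, which proves (7).

The added partition $W$ supplies the input $I=w_W\theta_W$ and obeys $s_W(t+1)=g(t)w_W\theta_W(t)$. Let $\nu=gw_W-1$, with $g$ the original steady gain. At $\nu=0$ there is a simple eigenvalue 1, whose eigenvector is the static response just computed. All other eigenvalues are stable. On the center manifold,

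$$
s_W\mapsto s_W\Big[1+\nu-\frac{\Gamma_k}{\Delta}s_W+O\big((|\nu|+|s_W|)^2\big)\Big].
$$

The nonzero fixed point is $s_W=\nu\Delta/\Gamma_k+O(\nu^2)$, with multiplier $1-\nu+O(\nu^2)$. For small $\nu>0$ it is stable, and it is positive exactly when $\Gamma_k>0$. ∎

### Appendix E: Construction for Theorem 4

We use the following invariant manifold theorem [14]. Consider a smooth map

$$
(f,r)\mapsto\big(F(f,r,\epsilon),\,r+\epsilon\Psi(f,r,\epsilon)\big).
$$

Suppose that $F(\cdot,r,0)$ has a stable fixed point $f_0(r)$, depending smoothly on $r$ in a neighborhood of a compact convex set. Then for small $\epsilon$ there is a locally invariant graph $f=f_\epsilon(r)$ over that set. It attracts nearby orbits exponentially while they remain near it, and $f_\epsilon\to f_0$ in $C^1$. These statements are locally uniform in additional parameters.

*Step 1: from the network to a differential equation.* Let $\Omega(r)=\omega_0+\sum_{i=1}^n\omega_ir_i$ with arbitrary real coefficients. Let $\mathcal K\subset(0,\infty)^n$ be a compact convex set on which $\Omega>0$ and $r_i^2<2i\,\Omega^2$. We show that, in the sense of (9) and with any accuracy, networks realize

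$$
\dot r_i=1-i\,r_i+\frac{r_i^3}{6\,\Omega(r)^2},\qquad i=1,\dots,n,\tag{12}
$$

on $\mathcal K$. After a small perturbation we may assume all $\omega_i\neq0$.

The family consists of:

- the partition $U=\{1\}$;
- groups $i=0,\dots,n$ of $M_i$ partitions $\{1,a\}$, each with its own attribute $a$;
- a partition $V$ containing attribute 1, the attributes of all groups with $\omega_i>0$, and one further attribute.

Groups with $\omega_i>0$ are coarser than $V$, and the other groups cross $V$. Let $I_+$ be the sum of $w_T\theta_T$ over $U$ and the first kind of group, and $I_-$ the sum over the second kind.

Set $w_V=2$. On its own, $V$ has a stable coherent state with gain $g_V$ and $R_V>1$. By (7) with $L=1$, the steady gain under constant inputs is

$$
\ln g=\ln g_V-c_+I_++c_-I_-+O(I_+^2+I_-^2),\qquad c_\pm>0.\tag{13}
$$

For small $\delta,h>0$, choose

$$
w_U=e^\delta/g_V,\qquad w_0=w_U/2,\qquad w_i=w_U(1-ih),
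$$

$$
M_0w_0h^{3/2}=\frac{\delta|\omega_0|}{2c_\pm},\qquad M_iw_ih^{1/2}=\frac{\delta|\omega_i|}{c_\pm},
$$

where $i\ge1$ and $\pm$ is the sign of the corresponding $\omega$. Rounding the $M$'s up to integers changes the $\omega$'s by $o(1)$ as $h\to0$, which is covered by uniformity in parameters.

First restrict to states in which the members of each group are equal, and write

$$
s_U=h^{3/2}v,\qquad s_0=h^{3/2}vr_0,\qquad s_i=h^{1/2}vr_i.
$$

With primes denoting the next time step, Eq. (3) becomes

$$
\begin{aligned}
r_i'&=r_i+h\big(1-ir_i+v^2r_i^3/6\big)+O(h^2),\\
r_0'&=1+r_0/2+O(h^3),\\
v'&=g\,w_Uv\,\big(1+O(h^3)\big),\\
s_V'&=g\,(w_V\theta_V+I_+),\qquad 1/g=1+w_V\theta_V+I_++I_-.
\end{aligned}\tag{14}
$$

This map is smooth in $h^{1/2}$. At $h=0$ the inputs $I_\pm$ are proportional to $\delta v$, and at $r_0=2$ they satisfy $c_+I_+-c_-I_-=\delta v\,\Omega(r)$.

At $h=0$ the variables $r_1,\dots,r_n$ are frozen. A fixed point of $f=(r_0,v,s_V)$ with $v>0$ requires $r_0=2$ and $gw_U=1$. By (13), the latter condition reads $\delta(1-v\Omega)+O(\delta^2)=0$. Dividing by $\delta$ and applying the implicit function theorem gives a solution $v=1/\Omega(r)+O(\delta)$ in $C^1$.

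One multiplier at this fixed point is $1/2$. Another is close to the stable multiplier of $V$ alone. To find the third, linearize in $u=ds_V$ and $\xi=d\ln v$:

$$
u'=D_Vu+\delta\beta_1\xi,\qquad\xi'=\xi+\beta_2u+\delta\beta_3\xi,
$$

with bounded coefficients and $|D_V|$ bounded away from 1. The multiplier near 1 solves

$$
\Lambda-1=\delta\Big(\beta_3+\frac{\beta_1\beta_2}{\Lambda-D_V}\Big).
$$

At $\Lambda=1$, the right side is the static response of $\ln g$ to $\ln v$. By (13), it equals $-\delta v\Omega+O(\delta^2)=-\delta+O(\delta^2)$. Thus $\Lambda=1-\delta+O(\delta^2)$, and the fixed point is stable for small $\delta$.

Fix such a $\delta$ and apply the invariant manifold theorem with $\epsilon=h^{1/2}$. By the first line of (14), the reduced map is $r\mapsto r+hG(r)$. Here $G$ is as $C^1$-close to (12) as desired, if first $\delta$ and then $h$ are small.

Finally, allow the members of a group to differ. Each member's ratio $r$ obeys the same line of (14), which involves only that ratio and $v$. Differences are therefore multiplied by $1/2+O(h^3)$ in group 0, and by $1-h(i-v^2r_i^2/2)+O(h^2)$ in group $i$. These factors are less than 1 by the assumption on $\mathcal K$. The manifold is thus attracting in the full state space.

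*Step 2: a single nonlinearity.* Let $X=a_0+\sum_ia_iy_i$ with arbitrary real coefficients. Substitute

$$
r_i=\frac1i+\frac{\eta^2y_i}{6i^3},
$$

and choose the $\omega$'s so that $\Omega=(1+X)/\eta$. On any compact convex set where $1+X>0$, the assumptions of Step 1 hold for small $\eta$. Equation (12) becomes

$$
\dot y_i=-iy_i+(1+X)^{-2}+O(\eta^2),\tag{15}
$$

with the error measured in $C^1$.

*Step 3: pole placement.* Let $Q(z)=\prod_{i=1}^n(z+i)$, $Q_i(z)=Q(z)/(z+i)$ and $\partial=d/dt$. The $Q_i$ form a basis of the polynomials of degree less than $n$. Hence $y_i=1/i+Q_i(\partial)\psi$ is an invertible affine change of variables from $(\psi,\dots,\psi^{(n-1)})$ to $y$. At $\eta=0$, it turns (15) into

$$
Q(\partial)\psi=-2X+3X^2+O(X^3),\qquad X=X_0+H(\partial)\psi.
$$

The constant $X_0$ and the polynomial $H=\sum_ia_iQ_i$, of degree less than $n$, are arbitrary. For small $\mu>0$, choose

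$$
2H(z)=\mu^np(z/\mu)-Q(z),\qquad X_0=-\tfrac12c\kappa\mu^{2n},\qquad c=\frac4{3Q(0)^2},
$$

and set $\psi(t)=c\mu^nY(\mu t)$. Then $X=-\tfrac12Q(0)c\mu^n\,(Y+O(\mu))$. Moving $2H(\partial)\psi$ to the left and dividing by $c\mu^{2n}$ gives, in the slow time $\mu t$,

$$
p(\partial)Y=\kappa+Y^2+O(\mu)
$$

in $C^1(\mathcal B)$.

Choose $\mu$, $\eta$, $\delta$ and $h$ sufficiently small, in that order. The changes of variables in Steps 2 and 3 are affine, so the reduced map has the form (9) with $\tau=\mu h$. ∎

### Appendix F: Oscillations and chaos

*Part (a).* Take $\kappa=0$ and $p=p_0+\nu$, where $p_0(z)=(z^2+1)(z+1)$. Equation (8) has a Hopf bifurcation at $\nu=0$. For $Y\simeq Ae^{\mathrm it}+\text{c.c.}$, its cubic normal form is

$$
p_0'(\mathrm i)\,\dot A=-\nu A+2\Big(\frac2{p_0(0)}+\frac1{p_0(2\mathrm i)}\Big)|A|^2A.
$$

With $p_0'(\mathrm i)=-2+2\mathrm i$, $p_0(0)=1$ and $p_0(2\mathrm i)=-3-6\mathrm i$, this gives

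$$
\frac{d|A|}{dt}=\frac\nu4|A|-\frac9{10}|A|^3.
$$

For small $\nu>0$ there is therefore an exponentially stable limit cycle.

Choose a thin tube around the cycle such that $G_0$ points strictly inward on its boundary and strictly advances the angle along it. For small $\varepsilon$, the map (9) sends the tube into its interior and also advances the angle. Since the manifold is attracting, an open set of trajectories of (3) winds around the tube forever.

*Part (b).* Take $p(z)=z^3+z$ and $\kappa=-c^2/2$. With $y=-2Y$, Eq. (8) is the Michelson equation

$$
\dddot y+\dot y+y^2/2=c^2.
$$

Wilczak [15] proved, with computer assistance, that for a countable set of values of $c$ this equation has homoclinic orbits to its saddle-focus equilibria. The eigenvalues there sum to zero, so the real eigenvalue is twice as large in modulus as the real part of the complex pair. Shilnikov's theorem [16] then gives a compact hyperbolic invariant set that is a suspension of a shift of positive entropy. Choose $\mathcal B$ to contain this set in its interior.

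Near this set, the $\lfloor1/\tau\rfloor$-th iterate of (9) tends in $C^1$ to the time-one map of the flow as $\varepsilon\to0$. The time-one map is normally hyperbolic to the lamination of the set by flow lines, and such laminations persist under $C^1$-small perturbations [17]. For small $\varepsilon$, every flow line in the set is thus followed, up to a bounded change of speed, by an orbit of the iterate.

The return times of the suspension are bounded, so distinct symbol sequences give exponentially many separated orbit segments. The iterate, and hence (3), has a compact invariant set of positive topological entropy. ∎
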